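# Funnel MPC for nonholonomic systems: a sharp condition for arbitrarily short horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing feasibility proofs for Funnel MPC rely on an invertible high-frequency gain matrix. For smooth control affine systems with bounded-input, bounded-state internal dynamics, we replace this assumption by a Lie bracket condition of step $s$. The stage cost consists of a funnel penalty with exponent $\kappa\ge1$ and a quadratic input penalty with positive weight. We prove that Funnel MPC with a large enough input bound is feasible for all such systems, all bounded Lipschitz tracking data, and all horizons exceeding the time shift if and only if $s<2+\max\{\kappa,2\}$. For the standard cost this means $s\le3$, which includes the unicycle and the kinematic car. If the input acts through an additional integrator, every horizon exceeding the time shift suffices, provided a wide velocity funnel is used and the input weight is small. An example of step three shows that, for an input bound uniform in the reference, the last restriction cannot be dropped.

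## 1. Introduction

Model Predictive Control (MPC) generates a feedback by solving an Optimal Control Problem (OCP) on a moving time window. The OCP must therefore remain solvable at every step. This property, *recursive feasibility*, is usually obtained from terminal conditions or from a long prediction horizon, see Boccia et al. (2014).

Funnel MPC (FMPC) aims to do without both. It was introduced by Berger et al. (2020) and borrows its stage cost from the funnel controller of Ilchmann et al. (2002). Berger et al. (2022) proved feasibility with any horizon for relative degree one. Dennstädt (2022) treated relative degree two by means of a derivative funnel, but needed a long horizon and suggested that this may be unavoidable. Berger and Dennstädt (2022, 2024) recovered short horizons for arbitrary relative degree by penalizing auxiliary error variables. For recent developments, see Dennstädt (2026) and Könitzer et al. (2026).

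All these results assume a relative degree, so that the input acts on some derivative of the output in every direction. This excludes a wheeled vehicle whose configuration is to be tracked. For such nonholonomic systems, MPC with quadratic cost may fail to stabilize a set point whatever the horizon (Müller and Worthmann, 2017). Stabilization without terminal conditions is possible with a long horizon and a cost tailored to a homogeneous approximation (Coron et al., 2020; Rosenfelder et al., 2023). Curves that are not trajectories can be tracked approximately by specially constructed feedback laws (Morin and Samson, 2003; Grushkovskaya and Zuyev, 2019). To our knowledge, no feasibility result for FMPC covers these systems.

We show that FMPC needs no relative degree, and we determine the degree of nonholonomy up to which it needs no long horizon. Suppose that brackets of length at most $s$ span the output space and that the internal dynamics are stable. With the standard cost and a large input bound, every horizon exceeding the time shift works if $s\le3$. For $s\ge4$ and a positive input weight, there are systems for which short horizons fail under *every* input bound, although a bounded input solves the tracking problem. We also find the exact threshold for each steeper power of the funnel penalty.

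Several ingredients come from earlier work. Bounding the next optimal value from an intermediate point of the prediction is standard, see Boccia et al. (2014). Colombo et al. (2021) use rotations along Lie brackets to move away from a state constraint. The example in Section 6, in which the zero input is optimal, follows an idea of Müller and Worthmann (2017). The main new steps are Lemma 6, which settles the critical case $s=3$, and the trap constructed in Section 4.4.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the norms of $L^2$ and $L^\infty$. Controls are measurable and locally bounded. The *length* of a control $u$ is $\int\|u(t)\|\,dt$. Smooth means $\mathcal C^\infty$.

## 2. System class and control objective

### 2.1 System class

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x(t^0)=x^0,\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and smooth $f,g,h$. We allow $m\ne p$. Let $\mathcal B_s$ be the finite set of iterated Lie brackets of length at most $s$ formed from $\pm g_1,\dots,\pm g_m$. Here the columns $g_i$ of $g$ have length one.

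The system belongs to the class $\mathcal N_s$ if there is a closed set $X\subset\mathbb R^n$, invariant under (1), with the following two properties.

**(H)** For all $x\in X$, the vectors $h'(x)G(x)$, $G\in\mathcal B_s$, span $\mathbb R^p$.

**(B)** For every $R_0>0$ there is $R>0$ such that each solution $x:[t^0,t^1]\to X$ with $\|x(t^0)\|\le R_0$ and $\|y\|_\infty\le R_0$ satisfies $\|x\|_\infty\le R$.

Property (H) is Hörmander's condition at the output. Property (B) is the usual bounded-input, bounded-state condition on the internal dynamics, stated without coordinates. It is automatic if $y=x$.

The class $\mathcal N_1$ contains the smooth systems considered by Berger et al. (2022). With $y=x$, the unicycle belongs to $\mathcal N_2$ and the front-wheel driven kinematic car to $\mathcal N_3$. An arbitrary smooth drift may be added to either.

### 2.2 Control objective

Given a reference $y_{\rm ref}$ and a funnel boundary $\psi$, the error $e=y-y_{\rm ref}$ shall satisfy $\|e(t)\|<\psi(t)$ for all $t\ge t^0$. Equivalently, the *margin*
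$$\rho(t,x):=1-\frac{\|h(x)-y_{\rm ref}(t)\|^2}{\psi(t)^2}$$
shall stay positive. We call $(t^0,x^0,y_{\rm ref},\psi)$ *data of size* $\Lambda\ge1$ if

- $y_{\rm ref}$ and $\psi$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $[t^0,\infty)$, with $\psi\ge1/\Lambda$;
- $x^0\in X$, $\|x^0\|\le\Lambda$, and $\rho(t^0,x^0)\ge1/\Lambda$.

The reference need not be an output trajectory of (1).

## 3. Funnel MPC

For $\kappa\ge1$ and $\lambda_u\ge0$, define the stage cost
$$\ell(t,x,u)=\begin{cases}\rho(t,x)^{-\kappa}+\lambda_u\|u\|^2,&\rho(t,x)>0,\\ \infty,&\text{otherwise.}\end{cases}\tag{2}$$
Inside the funnel, $\kappa=1$ gives the cost of Berger et al. (2022) up to an additive constant.

**Algorithm 1 (FMPC).**

**Given:** System (1), data $(t^0,x^0,y_{\rm ref},\psi)$, and an input bound $M>0$.

**Set** a time shift $\delta>0$, a horizon $T>\delta$, the times $t_k:=t^0+k\delta$, and $k:=0$.

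**Steps:**

(a) Measure $x(t_k)$.

(b) Starting from this state, compute a solution $u^\star$ of
$$\underset{\|u\|_\infty\le M}{\text{minimize}}\ \int_{t_k}^{t_k+T}\ell(t,x(t),u(t))\,dt\quad\text{subject to (1).}\tag{3}$$

(c) Apply $u^\star$ on $[t_k,t_{k+1})$, increase $k$ by one, and return to (a).

A control whose response does not exist on the whole horizon has infinite cost. We write $V_k$ for the optimal value of (3).

FMPC is *initially and recursively feasible* if, for every choice of minimizers, each OCP has a solution of finite cost. It *fails* if, for every choice of minimizers, it arrives at some $k$ with $V_k=\infty$.

## 4. Main result

**Theorem 2.** Let $s\in\mathbb N$, $\kappa\ge1$, and $\lambda_u\ge0$.

**(a)** Suppose that $\lambda_u=0$ or
$$s<2+\max\{\kappa,2\}.\tag{4}$$
Then, for every system in $\mathcal N_s$, every $\Lambda\ge1$, and all $T>\delta>0$, there is $M_0>0$ with the following property. For each $M\ge M_0$, FMPC is initially and recursively feasible for all data of size $\Lambda$. Moreover, there is $\varepsilon>0$ such that each closed-loop solution is global and bounded and satisfies

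1. $\|u(t)\|\le M$ for almost all $t\ge t^0$,
2. $\|e(t)\|\le\psi(t)-\varepsilon$ for all $t\ge t^0$.

**(b)** Suppose that $\lambda_u>0$ and (4) is violated. Then there are a polynomial system in $\mathcal N_s$ and $T_0>0$ with the following property. For all $0<\delta<T\le T_0$ there are data for which FMPC fails for every $M>0$, although a bounded control keeps the error in the funnel for all time.

The proof occupies the rest of this section. Throughout, $\Delta:=\min\{\delta,T-\delta\}$.

### 4.1 A recursion for the optimal value

Call $(\tau,\hat x)$ *reachable* if a solution of (1) with positive margin leads from $(t^0,x^0)$ to $(\tau,\hat x)$. By (B) with $R_0=2\Lambda$, all reachable states lie in the compact set $K:=\{x\in X:\|x\|\le R\}$. The first lemma follows the argument of Berger et al. (2022).

**Lemma 3.** A trajectory of finite cost has positive margin on the whole horizon. If $(t_k,x(t_k))$ is reachable and $V_k<\infty$, then (3) has a solution.

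*Proof.* The margin along a trajectory is Lipschitz in time. Since $\kappa\ge1$, a zero would make the cost infinite. The trajectories of a minimizing sequence therefore stay in $K$ and are equi-Lipschitz. Along a subsequence they converge uniformly and the controls converge weakly$^*$. The limit solves (1), which is affine in $u$. It is optimal by Fatou's lemma and weak lower semicontinuity of the $L^2$-norm. ∎

Given $a>0$ and a trajectory-control pair $(x^\star,u^\star)$, call a time $\tau$ *$a$-regular* if
$$\int_\tau^t\ell(t',x^\star(t'),u^\star(t'))\,dt'\le a(t-\tau)\qquad\text{for all }t\in[\tau,\tau+\Delta/2].\tag{5}$$
By continuity, this implies $\rho(\tau,x^\star(\tau))\ge a^{-1/\kappa}$.

**Lemma 4.** Let $(x^\star,u^\star)$ solve (3) with $V_k\le a\Delta/2$. Suppose that for each $a$-regular $\tau$ there are $\tau'\in[\tau,\tau+\Delta/2]$ and a control bounded by $M$ whose cost on $[\tau',\tau'+T]$, starting from $x^\star(\tau')$, is at most $E$. Then $V_{k+1}\le2E$.

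*Proof.* Let $\hat t\in\{t_k,t_{k+1}\}$. The function $t\mapsto\int_{\hat t}^t\ell\,dt'-a(t-\hat t)$ on $[\hat t,\hat t+\Delta]$ vanishes at $\hat t$ and is negative beyond $\hat t+\Delta/2$. Any maximizer thus lies in $[\hat t,\hat t+\Delta/2]$ and is $a$-regular.

For $\hat t=t_k$ we obtain some $\tau'\le t_{k+1}$. By optimality, the cost of $u^\star$ on $[\tau',t_k+T]$ is at most $E$. For $\hat t=t_{k+1}$ we obtain some $\tau''\in[t_{k+1},t_k+T]$. Following $u^\star$ from $t_{k+1}$ to $\tau''$ and then switching to the assumed control costs at most $2E$. ∎

It therefore suffices to leave the vicinity of the funnel boundary at cost $o(a)$, using an input bound that does not depend on $M$.

### 4.2 Leaving the funnel boundary

Since $\mathcal N_1\subset\mathcal N_2$, assume $s\ge2$. Multiply $f,g,h$ by a smooth compactly supported function which equals one for $\|x\|\le R+1$. This does not change the trajectories with positive margin that start at reachable pairs. The functions $\rho$, $\partial_x\rho$, and
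$$\sigma(t,x):=\|\partial_x\rho(t,x)g(x)\|$$
are now bounded and globally Lipschitz. The letter $c$ denotes positive constants depending only on the system, $s$, and $\Lambda$.

We have $\partial_x\rho=-2\psi^{-2}e^\top h'$, and $\|e\|\ge\psi/2$ if $\rho\le3/4$. By (H) and compactness, there is $c_0\in(0,1]$ such that
$$x\in K,\ \ \rho(t,x)\le\tfrac34\quad\Longrightarrow\quad\exists\,G\in\mathcal B_s:\ \partial_x\rho(t,x)G(x)\ge c_0.\tag{6}$$

We compare (1) with the driftless system $\dot\xi=g(\xi)u$. Let $u$ be a control of length $L\le1$ on $[t,t+\theta]$, where $\theta\le1$. Let $\Phi^{t'}$ be its driftless flow from $t$ to $t'$, and let $x$ solve (1) with $x(t)=\hat x$. Gronwall's lemma and the Lipschitz bounds give, for $t'\in[t,t+\theta]$,
$$\|x(t')-\Phi^{t'}(\hat x)-(t'-t)f(\hat x)\|\le c\,\theta(\theta+L),\tag{7}$$
$$\|\Phi^{t'}(\hat x)-\Phi^{t'}(\tilde x)-(\hat x-\tilde x)\|\le cL\|\hat x-\tilde x\|,\tag{8}$$
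$$|\rho(t,\Phi^{t'}(\hat x))-\rho(t,\hat x)|\le\sigma(t,\hat x)L+cL^2.\tag{9}$$
By arc length reparametrization, the same driftless path can be traversed in any time $\theta>0$ with a control of constant norm $L/\theta$.

We also use the classical commutator formula, see Mauhart and Michor (1992). If $G\in\mathcal B_s$ has length $j$, the corresponding iterated commutator of the time-$\omega$ flows of the fields $\pm g_i$ is a map
$$x\mapsto x+\omega^jG(x)+O(\omega^{j+1}),\tag{10}$$
uniformly in $x$ as $\omega\to0$. It is generated by a driftless control of length at most $c\,\omega$, which we call a *$G$-loop of size $\omega$*.

**Lemma 5.** Let $(\tau,\hat x)$ be reachable with $\rho(\tau,\hat x)\ge d$, where $0<d\le3/4$. Put $\mu(t):=\min\{d+t-\tau,\,3/4\}$. Then there is a control on $[\tau,\infty)$ with
$$\rho(t,x(t))\ge\mu(t)/4,\qquad\|u(t)\|\le c\,\mu(t)^{-(s-1)/2}.$$

*Proof.* We first construct one step from a reachable pair $(t,x)$ with margin $\rho_0\le3/4$. Let $\omega:=\varepsilon\sqrt{\rho_0}$ and $\theta:=\varepsilon\omega^s$, where $\varepsilon$ is a small constant.

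Choose a unit vector $\nu$ with $\partial_x\rho(t,x)g(x)\nu=\sigma(t,x)$. There is a constant $c_1$ such that the driftless flow of $g\nu$ for time $\omega'\le\omega$ increases $\rho(t,\cdot)$ by at least $\sigma(t,x)\omega'-c_1\omega'^2$.

- If $\sigma(t,x)\ge(c_1+1)\omega$, take this path up to $\omega'=\omega$. Along it, $\rho(t,\cdot)\ge\rho_0$. At its end, $\rho(t,\cdot)\ge\rho_0+\omega^2$.
- Otherwise take a $G$-loop of size $\omega$, with $G$ from (6). Along it, $\rho(t,\cdot)\ge\rho_0-c\,\omega^2$ by (9). At its end, $\rho(t,\cdot)\ge\rho_0+c_0\omega^s/2$ by (10), if $\varepsilon$ is small.

Apply the chosen control to (1) with constant norm and duration $\theta$. By (7), the drift and the motion of the funnel change the margin by at most $c\,\theta$. For small $\varepsilon$, the margin is thus at least $\rho_0/2$ during the step and at least $\rho_0+\theta$ at its end. Also $\theta\le\rho_0$ and $\|u\|\le c\rho_0^{-(s-1)/2}$.

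Concatenate such steps. Whenever the margin exceeds $3/4$ between steps, apply $u=0$ until it returns to $3/4$. By induction, a step starting at time $t$ has $\rho_0\ge\mu(t)\ge d$, so the step durations are bounded below. During the step, $\mu\le\rho_0+\theta\le2\rho_0$. Both estimates follow. ∎

On $[\tau,\tau+T]$, this control costs at most
$$E(d):=\int_\tau^{\tau+T}\big(4^\kappa\mu^{-\kappa}+c\lambda_u\mu^{1-s}\big)\,dt.$$
As $d\to0$,
$$E(d)=o(d^{-\kappa})\quad\text{if }\lambda_u=0\text{ or }\kappa>s-2,\qquad E(d)=O(1/d)\quad\text{if }s=3,\ \kappa=1.\tag{11}$$

The second estimate just misses what Lemma 4 requires. The loops in Lemma 5 are expensive because they must outrun the fastest possible motion of the boundary. In the next lemma, the predicted control compensates this motion, and slower loops are inserted into it.

**Lemma 6.** Let $s=3$, $\kappa=1$, $\lambda_u>0$, and $\eta>0$. For each sufficiently small $d>0$ there is $M(d)$ with the following property. Let $\tau$ be $(1/d)$-regular for some pair $(x^\star,u^\star)$, and let $(\tau,x^\star(\tau))$ be reachable. Then there are $\tau'\in[\tau,\tau+\Delta/2]$ and a control bounded by $M(d)$ whose cost on $[\tau',\tau'+T]$, starting from $x^\star(\tau')$, is at most $\eta/d$.

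*Proof.* Fix $A\ge1$. We construct a control of cost
$$\frac{C}{A^2d}+O(1)\qquad(d\to0).\tag{12}$$
Here $C$ depends only on the system, $\Lambda$, $\lambda_u$, and $T$. The constants in $O(\cdot)$ may also depend on $A$, but not on the pair $(x^\star,u^\star)$. The lemma follows by choosing first $A$ large and then $d$ small.

Write $\rho^\star(t)$ and $\sigma^\star(t)$ for the values of $\rho$ and $\sigma$ along $x^\star$. Let $J:=[\tau,\tau+A^{10}d]$, with $A^{10}d\le\Delta/2$. From (5) and the Cauchy–Schwarz inequality,
$$\rho^\star(\tau)\ge d,\qquad\int_\tau^t\|u^\star\|\le\frac{t-\tau}{\sqrt{\lambda_ud}}\quad(t\in J),\qquad\int_J\|u^\star\|^2=O(1).\tag{13}$$
In particular, $x^\star(t)=x^\star(\tau)+O(\sqrt d)$ on $J$.

*Step 1: Two direct cases.* If $\rho^\star(\tau)>3/4$, Lemma 5 gives a control of cost $O(1)$.

Next, suppose that $\rho^\star(\tau')\ge d/4$ and $\sigma^\star(\tau')\ge\varsigma:=A\sqrt d$ for some $\tau'\in J$. Take $\nu$ as in Lemma 5 at $(\tau',x^\star(\tau'))$, and apply $u=c_2\nu/\varsigma$ for time $\varepsilon\varsigma^2$. Choose the constant $c_2$ large and then the constant $\varepsilon$ small. Then $\partial_x\rho\,g\nu\ge\varsigma/2$ throughout, and the margin grows at rate at least $c_2/2-c\ge1$. This costs $O(1)$ and ends with margin at least $\varepsilon A^2d$. Lemma 5 and (11) now give (12).

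We may therefore assume that $\rho^\star(\tau)\le3/4$ and
$$t\in J,\ \ \rho^\star(t)\ge d/4\quad\Longrightarrow\quad\sigma^\star(t)<A\sqrt d.\tag{14}$$
Since $\dot\rho^\star\ge-c-\sigma^\star\|u^\star\|$, (13) and (14) yield $\rho^\star(t)\ge d-(c+A/\sqrt{\lambda_u})(t-\tau)$ as long as $\rho^\star\ge d/4$. Hence there is $\beta\in(0,1/2]$, independent of $d$, with
$$\rho^\star\ge d/2\quad\text{on }[\tau,\tau+\beta d].\tag{15}$$

*Step 2: The control.* Choose $G$ by (6) at $(\tau,x^\star(\tau))$ and put $G_0:=G(x^\star(\tau))$. With a small constant $\varepsilon$ independent of $A$, set
$$\omega:=\frac{\varepsilon\sqrt d}{A},\qquad b:=\omega^3,\qquad N:=\Big\lceil\frac{2A^2d}{c_0b}\Big\rceil,\qquad\theta:=\frac{A^{10}d}{N+1}.$$
Then $b$ and $\theta$ are of order $d^{3/2}$, and $N$ is of order $d^{-1/2}$. Since $G$ has length at most three, (10) provides a $G$-loop of size at most $\omega$ that maps $x$ to $x+bG(x)+O(b\omega)$.

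Averaging over $\tau_0\in[\tau,\tau+\theta]$ and using (5), we find a grid $\tau_j:=\tau_0+j\theta\in J$, $0\le j\le N$, with
$$\sum_{j<N}\frac1{\rho^\star(\tau_j)}\le\frac Nd.$$
Call $j<N$ *good* if $\rho^\star(\tau_j)\ge d/4$. At least $3N/4$ indices are good. Let $n_j$ be the number of good indices less than $j$. Let $L_j$ be the length of $u^\star$ on $[\tau_j,\tau_{j+1}]$, so that $\sum_jL_j=O(\sqrt d)$ by (13).

Start at $\tau':=\tau_0$ from $x^\star(\tau_0)$. For each $j<N$, take the restriction of $u^\star$ to $[\tau_j,\tau_{j+1}]$, preceded by the loop if $j$ is good. Reparametrize the result to constant norm on $[\tau_j,\tau_{j+1}]$. This defines a control $u$ with response $x$. Its norm is at most $(c\,\omega+L_j)/\theta=O(1/d)$, regardless of $\|u^\star\|_\infty$.

*Step 3: The displacement.* Let $D_j:=x(\tau_j)-x^\star(\tau_j)$, so $D_0=0$. Apply (7) to both trajectories, and use (8) together with $G(x(\tau_j))=G_0+O(\|D_j\|+\sqrt d)$. This gives
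$$D_{j+1}=D_j+(n_{j+1}-n_j)\,bG_0+O\Big((L_j+\theta+b)\|D_j\|+b\sqrt d+\theta(\theta+\omega+L_j)\Big).$$
The coefficients of $\|D_j\|$ sum to $O(\sqrt d)$, the other error terms sum to $O(d^{3/2})$, and $Nb=O(d)$. The discrete Gronwall lemma gives first $\|D_j\|=O(d)$ and then
$$D_j=n_jbG_0+O(d^{3/2}).$$

*Step 4: The margin.* Let $t\in[\tau_j,\tau_{j+1}]$ be a time at which the piece of $u^\star$ is being executed. By (7) and (8), there is $t'\in[\tau_j,\tau_{j+1}]$ with
$$x(t)=x^\star(t')+n_jbG_0+O(d^{3/2}).$$
At all points involved, $\partial_x\rho$ differs from $\partial_x\rho(\tau,x^\star(\tau))$ by $O(\sqrt d)$. Therefore
$$\rho(t,x(t))\ge\rho^\star(t')+c_0n_jb-O(d^{3/2}).\tag{16}$$
The same estimate holds for $t=t'=\tau_j$, $0\le j\le N$.

If $t'\le\tau+\beta d$, then $\rho^\star(t')\ge d/2$ by (15). Otherwise (15) gives $n_j\ge\beta d/\theta-2$, and hence $c_0n_jb\ge2\beta A^{-8}d-O(d^{3/2})$.

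A loop starts at a good $\tau_j$. There the margin is at least $d/4-O(d^{3/2})$ by (16), and $\sigma(\tau_j,x(\tau_j))\le2A\sqrt d$ by (14) and Step 3. By (7) and (9), the margin drops by at most $c\,\varepsilon d+O(d^{3/2})$ during the loop. It thus stays above $d/8$ if $\varepsilon$ and $d$ are small.

Altogether, the margin is at least $\beta'd$ on $[\tau_0,\tau_N]$ for some $\beta'>0$ independent of $d$. At $\tau_N$ it is at least $A^2d$, by (16) and $n_N\ge3N/4$.

*Step 5: The cost.* The funnel penalty contributes $O(1)$ on $[\tau_0,\tau_N]$. Since $L_j^2/\theta\le\int_{\tau_j}^{\tau_{j+1}}\|u^\star\|^2$, (13) gives
$$\int_{\tau_0}^{\tau_N}\|u\|^2\le\frac{cN\omega^2}{\theta}+O(1)\le\frac{cA^4d^2}{\omega^4A^{10}d}+O(1)\le\frac{C}{A^2d}+O(1).$$
From $\tau_N$ on, apply Lemma 5 with margin $A^2d$. By (11), the total cost satisfies (12). ∎

### 4.3 Proof of Theorem 2(a)

The hypothesis means that $\lambda_u=0$, or $\kappa>s-2$, or $(s,\kappa)=(3,1)$. Put $a:=d^{-\kappa}$. For small $d$, Lemma 5 with (11), or Lemma 6, provides the controls required in Lemma 4 with $E=a\Delta/4$.

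Fix $d$ so small that also $E(\min\{1/\Lambda,3/4\})\le a\Delta/2$. Let $M_0$ bound all these controls, including the one that Lemma 5 provides at $(t^0,x^0)$. For $M\ge M_0$ we then have $V_0\le a\Delta/2$. Lemmas 3 and 4 show by induction that every OCP has a solution and that $V_k\le a\Delta/2$ for all $k$. The closed loop is global, stays in $K$, and obeys the input bound.

Along the predictions, the margin has a Lipschitz constant $L_M$ independent of $k$. For $t\in[t_k,t_{k+1}]$, the interval $[t,t+\Delta]$ lies in the horizon. Since $\rho^{-\kappa}\ge\rho^{-1}$,
$$\frac{a\Delta}2\ge\int_0^\Delta\frac{dt'}{\rho(t,x(t))+L_Mt'}.$$
This bounds the margin away from zero uniformly in $t$. The last assertion follows from $\psi-\|e\|\ge\rho/(2\Lambda)$. ∎

### 4.4 Proof of Theorem 2(b)

Let $\bar\kappa:=\max\{\kappa,2\}\le s-2$. Consider the system with state and output $(q,z)\in\mathbb C\times\mathbb R$ and input $u=(u_0,u_1,w)\in\mathbb R\times\mathbb R\times\mathbb C$ given by
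$$\dot q=(\mathrm i+1-|q|^2)\,q\,u_0+z^{s-1}w,\qquad\dot z=u_1.$$
Bracketing the two fields belonging to $w$ with $\partial_z$ a total of $s-1$ times gives both $q$-directions. So the system lies in $\mathcal N_s$, with $X=\mathbb R^3$.

Let $T\le1$. For a large $t^0\ge\max\{2,1/\delta\}$, choose
$$y_{\rm ref}(t)=\big(t^{-1}\mathrm e^{\mathrm it^2/2},0\big),\qquad\psi(t)^2=1-t^{-1}+t^{-2},\qquad x^0=\big(\mathrm e^{\mathrm i(t^0)^2/2},0\big).$$
Write $q=|q|\mathrm e^{\mathrm i\vartheta}$ and $\alpha:=\vartheta-t^2/2$, with $\alpha(t^0)=0$. Put $Z:=1-|q|^2$. Then
$$P:=\psi^2\rho=Z+\frac{2|q|\cos\alpha-1}{t}-z^2,\qquad\tfrac34\le\psi^2\le1.\tag{17}$$
In particular $P(t^0)=1/t^0$. These are data of finite size, so Lemma 5 yields a bounded control that solves the tracking problem.

In this subsection, $c$ depends only on $s$. Call a state with $P>0$ *trapped* at time $t$ if $|Z|\le\varepsilon/t$, where the small constant $\varepsilon$ is fixed in Step 1. As long as a trajectory from $x^0$ is trapped, (17) and continuity of $\alpha$ imply
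$$|\alpha|<\pi/2,\qquad z^2<2/t.\tag{18}$$
The function $Y:=Z/|q|^2$ satisfies
$$|\dot Y+2\dot\vartheta\,Y|\le c\,|z|^{s-1}|w|\qquad\text{if }\tfrac12\le|q|^2\le2.\tag{19}$$
Moreover, if $|\alpha|<\pi/2$ at times $t'\le t$, then
$$\mathrm e^{-2(\vartheta(t)-\vartheta(t'))}\le\mathrm e^{2\pi}\mathrm e^{-t(t-t')}.\tag{20}$$
Thus a trapped state has to rotate ever faster, and the rotation pulls it back to the unit circle. We will also use $t/t'\le\mathrm e^{t(t-t')}$ for $t\ge t'\ge1$.

*Step 1: The cost of following the rotation.* From a trapped state satisfying (18) at time $\tau$, apply
$$w=0,\qquad u_0=t(1-\alpha),\qquad u_1=-tz.$$
Then $\dot\alpha=-t\alpha$, so $|\alpha|$ and $|z|$ do not increase, and $\|u(t)\|\le3t$. By (19) and (20), $|Z|\le c\,\varepsilon/t$. Hence $\dot Z=-2|q|^2Zu_0$ satisfies $|\dot Z|\le c\,\varepsilon$. Differentiating (17) and using $\alpha\sin\alpha\ge1-\cos\alpha$ gives
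$$\dot P\ge2|q|\alpha\sin\alpha+2tz^2-c\,\varepsilon-ct^{-2}\ge1-tP-c\,\varepsilon-ct^{-2}.$$
Fix $\varepsilon$ small and take $t^0$ large, so that $\dot P\ge3/4-tP$. Then
$$P(t)\ge\min\Big\{P(\tau)+\frac{t-\tau}4,\ \frac1{2t}\Big\}.$$

Let $\tau\in[t_k,t_k+T]$. On $[\tau,\tau+T]$ we have $t\le2t_k$, so the control is bounded by $6t_k$. With $C_1:=4^\kappa+36\lambda_u$, its cost is at most
$$C_1Tt_k^{\bar\kappa}+\int_0^1\big(P(\tau)+t'/4\big)^{-\kappa}dt'.\tag{21}$$
At $\tau=t^0$ the integral can be omitted, because then $P(t)\ge1/(2t)$ throughout.

*Step 2: Cheap trajectories are trapped.* Consider a trajectory from $x^0$ with positive margin on $[t^0,t_k+T]$. Split this interval into $I_j:=[t_j,t_{j+1}]$, $j<k$, and $I_k:=[t_k,t_k+T]$. We claim that there is $\gamma>0$, depending only on $s$ and $\varepsilon$, such that the trajectory is trapped throughout if
$$\int_{I_j}\|u\|^2\le\gamma\,t_j^{\bar\kappa}\qquad(0\le j\le k).\tag{22}$$

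Suppose it is trapped up to time $t$. By $Y(t^0)=0$, (18)–(20), and $s-1\ge\bar\kappa+1$,
$$|Y(t)|\le c\int_{t^0}^t\mathrm e^{-t(t-t')}\,t'^{-(s-1)/2}\|u(t')\|\,dt'\le\frac c{\sqrt t}\int_{t^0}^t\mathrm e^{-t(t-t')/2}\,t'^{-\bar\kappa/2}\|u(t')\|\,dt'.$$
By the Cauchy–Schwarz inequality and (22), a piece $I_j\cap[t^0,t]$ with right endpoint $t''$ contributes at most $\sqrt{\gamma/t}\,\mathrm e^{-t(t-t'')/2}$ to the last integral. Since $t\delta\ge1$, these contributions sum to at most $4\sqrt{\gamma/t}$. Thus $|Z(t)|\le c\sqrt\gamma/t\le\varepsilon/(2t)$ for small $\gamma$. The claim follows by continuity.

*Step 3: FMPC never leaves the trap.* Let $T\le T_0:=\min\{1,\gamma\lambda_u/(4C_1)\}$ and $M>0$. Suppose that some run of FMPC has $V_k<\infty$ for all $k$. We show by induction that
$$6t_k\le M\quad\Longrightarrow\quad V_k\le4C_1Tt_k^{\bar\kappa}.\tag{23}$$
For $k=0$ this follows from Step 1.

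Let $6t_{k+1}\le M$. By the induction hypothesis, the closed loop up to $t_k$, followed by the prediction at $t_k$, satisfies (22). It is therefore trapped. Put $a:=8C_1Tt_k^{\bar\kappa}/\Delta$. At an $a$-regular time, $P(\tau)\ge\frac34a^{-1/\kappa}$, so the integral in (21) is $o(a)$ as $a\to\infty$. If $t^0$ is large enough, independently of $k$ and $M$, this integral is at most $a\Delta/8=C_1Tt_k^{\bar\kappa}$. Lemma 4 gives $V_{k+1}\le4C_1Tt_k^{\bar\kappa}$, which proves (23).

For indices with $6t_j\le M$, the bound in (22) follows from (23). For the other indices it follows from $M^2T\le36Tt_j^2\le\gamma t_j^{\bar\kappa}$. The closed loop is thus trapped forever, and (18) gives $\vartheta(t)\ge t^2/2-\pi/2$. But
$$|\dot\vartheta|=|u_0+z^{s-1}\operatorname{Im}(w/q)|\le cM,$$
a contradiction. ∎

**Remark.** The threshold (4) reflects a comparison of two costs. At margin $d$, the loops in Lemma 5 have size of order $\sqrt d$, and leaving the boundary costs of order $d^{2-s}$ for $s\ge3$. Staying in the trap of Section 4.4 costs of order $d^{-\kappa}+d^{-2}$ per unit time.

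Brackets and loops occur only in the proof and are not computed by Algorithm 1. An upper bound on $s$ is enough to select a suitable cost, since any $\kappa\ge1$ with $\kappa>s-2$ satisfies (4).

## 5. Systems of second order

We return to the situation of Dennstädt (2022), where the input first appears in $\ddot y$. Consider
$$\dot x=f(x)+g(x)v,\qquad\dot v=F(x,v)+\Gamma(x,v)u,\qquad y=h(x),\tag{24}$$
where $(f,g,h)$ defines a system in $\mathcal N_s$, the maps $F,\Gamma$ are smooth, and $\Gamma(x,v)$ is invertible everywhere. The high-frequency gain $h'g\Gamma$ need not be invertible.

Following the idea of a derivative funnel, we choose a constant $\psi_1>0$ and use the stage cost
$$\frac1{\rho(t,x)}+\frac1{1-\|v\|^2/\psi_1^2}+\lambda_u\|u\|^2,\tag{25}$$
with value $\infty$ unless both denominators are positive. The second funnel is placed on $v$, because $\dot e$ cannot in general be kept small.

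**Theorem 7.** Consider (24) with any $s\in\mathbb N$, and let $\Lambda\ge1$ and $T>\delta>0$. There is $\bar\psi>0$ such that for each $\psi_1\ge\bar\psi$ there are $\lambda_0,M_0>0$ with the following property. For all $\lambda_u\in[0,\lambda_0]$ and $M\ge M_0$, FMPC with cost (25) is initially and recursively feasible for all data of size $\Lambda$ with $\|v(t^0)\|\le\psi_1/2$. The closed loop satisfies $\|e(t)\|<\psi(t)$ and $\|v(t)\|<\psi_1$ for all $t\ge t^0$.

*Proof.* Lemmas 3 and 4 hold for (24) and (25) with the same proofs. We use the setting of Section 4.2. Let $E_0(d)=O(\log(1/d))$ be the quantity $E(d)$ for $\kappa=1$ and $\lambda_u=0$. Fix $d\le\min\{1/\Lambda,3/4\}$ with
$$2E_0(d)+2T+2\le\frac{\Delta}{4d}.$$
Let $\bar\psi/2$ be the input bound of Lemma 5 for this $d$, and let $\psi_1\ge\bar\psi$.

Consider a reachable state at time $\tau$ at which both funnel terms in (25) are at most $1/d$. This covers the initial state and all $(1/d)$-regular times. Let $\bar v$ be the control of Lemma 5, with response $\bar x$. Choose $u$ so that $\varepsilon\dot v=\bar v-v$, where $0<\varepsilon\le d$. Then
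$$\|v(t)\|\le\mathrm e^{-(t-\tau)/\varepsilon}\|v(\tau)\|+\big(1-\mathrm e^{-(t-\tau)/\varepsilon}\big)\psi_1/2.$$
By convexity, the second term of (25) integrates to at most $\varepsilon/d+4T/3$ over $[\tau,\tau+T]$.

Integration by parts shows that
$$\int_\tau^tg(x)(v-\bar v)\,dt'=-\varepsilon\int_\tau^tg(x)\dot v\,dt'=O(\varepsilon).$$
Gronwall's lemma gives $x-\bar x=O(\varepsilon)$ on $[\tau,\tau+T]$, uniformly in the starting state. Fix $\varepsilon$ so small that $\rho(t,x(t))\ge\mu(t)/8$ there. The first term of (25) then integrates to at most $2E_0(d)$.

Since $(x,v)$ stays in a fixed compact set, $u=\Gamma^{-1}(\dot v-F)$ has a uniform bound $M_0$. With $\lambda_0:=1/(M_0^2T)$, the total cost is at most $\Delta/(4d)$. Lemmas 3 and 4 with $a=1/d$ complete the proof. ∎

## 6. Example

The trap in Section 4.4 uses a rapidly oscillating reference. We now show that slow references can also defeat short horizons. Consider
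$$\dot x_1=v_1,\qquad\dot x_j=x_1^{\,j-2}v_2\quad(j=2,\dots,s+1),\qquad y=x.\tag{26}$$
This system lies in $\mathcal N_s$ and is known as the power form, see Teel et al. (1995). It is a local normal form of a car for $s=3$ and of a car with one trailer for $s=4$. We treat two cases:

- $r=1$: $s=4$ and $v=u$, with cost (2) and $\kappa=1$;
- $r=2$: $s=3$ and $\dot v=u$, with cost (25) and any $\psi_1>0$.

Let $t^0=0$ and $\psi\equiv1$, and start at rest at the origin. Fix a smooth function $\zeta_1$, bounded together with all its derivatives, with $\zeta_1(t)=t$ on $[0,3]$. The reference is $y_{\rm ref}=(0,\dots,0,\zeta)$ with $\zeta(t):=\zeta_1(\varepsilon t)$.

For $\varepsilon\le1$ these data have a common size. By Lemma 5 and Theorem 7, they can all be tracked under one input bound, provided $\psi_1$ is large in the case $r=2$.

**Proposition 8.** Let $\lambda_u>0$ and $0<\delta<T\le\lambda_u^{1/(2r)}/50$. For every $M>0$, FMPC fails for all sufficiently small $\varepsilon>0$.

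*Proof.* Write $x=(\xi,z)$ with $z=x_{s+1}$. For $r=2$ we use the half-line inequalities
$$\|\dot\varphi\|_2^2\le2\|\varphi\|_2\|\ddot\varphi\|_2,\qquad\|\dot\varphi\|_\infty^2\le4\|\varphi\|_\infty\|\ddot\varphi\|_\infty.\tag{27}$$
The first is Theorem 259 in Hardy et al. (1952), and the second is Landau's inequality. We apply them to $\varphi=(x_1,x_2)$, extended by zero into the past.

*Step 1: The controller waits.* Suppose that the state is zero at $t_k$ and $1-\varepsilon t_k\ge2\varepsilon T$. We show that $u=0$ is the only minimizer. Its margin $\rho_0=1-\zeta^2$ lies in $[d,2d]$ on the horizon, where $d:=\rho_0(t_k+T)>0$.

Let $u$ cost no more than the zero control. The velocity term in (25) is minimal at $v=0$, so $\lambda_u\|u\|_2^2\le T/d$ in both cases. Positivity of the margin gives $\|\xi\|^2<2d+2|z|$. On any initial part of the horizon on which $|z|\le d$, we thus have $\|\xi\|^2\le4d$ and
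$$Q:=\|\xi\|_2^2/d^2+\lambda_u\|u\|_2^2\le5T/d.$$
Since $(s-2)/2=1/r$, we have $|\dot z|\le(4d)^{1/r}\|\xi\|\|v\|$. Also $\|v\|_2\le\sqrt2\,\|\xi\|_2^{1-1/r}\|u\|_2^{1/r}$, trivially for $r=1$ and by (27) for $r=2$. Hence
$$\|z\|_\infty\le6\lambda_u^{-1/(2r)}d^2Q\le\tfrac35d.$$
By continuity, this estimate holds on the whole horizon.

Convexity gives $1/\rho-1/\rho_0\ge(\|\xi\|^2-2|z|)/\rho_0^2$. The cost of $u$ therefore exceeds that of the zero control by at least
$$\frac Q4-\frac{2T\|z\|_\infty}{d^2}\ge\Big(\frac14-\frac{12}{50}\Big)Q.$$
Thus $Q=0$ and $u=0$.

*Step 2: It is then too late.* The closed loop stays at zero until the first $t_k$ with $1-\varepsilon t_k<2\varepsilon T$. Put $H:=1-\zeta+z$. Inside the funnel, $H>0$ and $\|\xi\|^2<2H$.

From $t_k$ on, and as long as $H\le2\varepsilon T$, we have $\xi=O(\varepsilon^{1/2})$. For $r=1$ this gives $\dot z=O(\varepsilon^{3/2})$. For $r=2$, (27) gives $v=O(\varepsilon^{1/4})$ and hence $\dot z=O(\varepsilon^{5/4})$. The constants depend only on $M$ and $T$.

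For small $\varepsilon$ it follows that $\dot H\le-\varepsilon/2$. Every control bounded by $M$ thus reaches the funnel boundary before time $t_k+4T$, and FMPC fails. ∎

For $r=2$, this shows that the restriction on $\lambda_u$ in Theorem 7 cannot be removed. With a fixed input weight and a non-invertible gain matrix, an input bound that is uniform in the data can require a lower bound on the horizon. This is the kind of restriction anticipated by Dennstädt (2022).

## 7. Conclusion

For smooth systems with stable internal dynamics, a Lie bracket condition can replace the relative degree in Funnel MPC. With a positive input weight, every horizon exceeding the time shift suffices throughout $\mathcal N_s$ exactly when $s<2+\max\{\kappa,2\}$. This criterion concerns the whole class, and individual systems beyond the threshold may still behave well.

The results assume an exact model, measurable controls, and globally optimal solutions of the OCP. We leave open whether Theorem 7 holds for every input weight when $s=2$.

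## References

Berger, T. and Dennstädt, D. (2022). Funnel MPC with feasibility constraints for nonlinear systems with arbitrary relative degree. *IEEE Control Syst. Lett.*, 6. arXiv:2203.10328.

Berger, T. and Dennstädt, D. (2024). Funnel MPC for nonlinear systems with arbitrary relative degree. *Automatica*, 167. arXiv:2308.12217.

Berger, T., Dennstädt, D., Ilchmann, A., and Worthmann, K. (2022). Funnel model predictive control for nonlinear systems with relative degree one. *SIAM J. Control Optim.*, 60. arXiv:2107.03284.

Berger, T., Kästner, C., and Worthmann, K. (2020). Learning-based Funnel-MPC for output-constrained nonlinear systems. *IFAC-PapersOnLine*, 53. arXiv:1912.01843.

Boccia, A., Grüne, L., and Worthmann, K. (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems Control Lett.*, 72.

Colombo, G., Khalil, N.T., and Rampazzo, F. (2021). Rotational controls and uniqueness of constrained viscosity solutions of Hamilton-Jacobi PDE. arXiv:2110.08530.

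Coron, J.-M., Grüne, L., and Worthmann, K. (2020). Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.*, 58. arXiv:1906.05112.

Dennstädt, D. (2022). Towards Funnel MPC for nonlinear systems with relative degree two. arXiv:2202.12926.

Dennstädt, D. (2026). *Model Predictive Control for output tracking with prescribed performance*. Dissertation. arXiv:2602.22458.

Grushkovskaya, V. and Zuyev, A. (2019). Stabilization of non-admissible curves for a class of nonholonomic systems. arXiv:1904.07052.

Hardy, G.H., Littlewood, J.E., and Pólya, G. (1952). *Inequalities*. Cambridge University Press, 2nd edition.

Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.*, 7.

Könitzer, L., Kirchhoff, J., and Berger, T. (2026). Funnel MPC for port-Hamiltonian systems. arXiv:2611.08015.

Mauhart, M. and Michor, P.W. (1992). Commutators of flows and fields. *Arch. Math. (Brno)*, 28.

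Morin, P. and Samson, C. (2003). Practical stabilization of driftless systems on Lie groups: the transverse function approach. *IEEE Trans. Automat. Control*, 48.

Müller, M.A. and Worthmann, K. (2017). Quadratic costs do not always work in MPC. *Automatica*, 82.

Rosenfelder, M., Ebel, H., Krauspenhaar, J., and Eberhard, P. (2023). Model predictive control of non-holonomic vehicles: beyond differential-drive. arXiv:2205.11400.

Teel, A.R., Murray, R.M., and Walsh, G.C. (1995). Non-holonomic control systems: from steering to stabilization with sinusoids. *Int. J. Control*, 62.
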